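\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{example}[thm]{Example}
\newenvironment{exmp}{\begin{example}\rm}{\end{example}}
\newtheorem{remark}[thm]{Remark}
\newenvironment{rem}{\begin{remark}\rm}{\end{remark}}

\def\eps{\varepsilon}
\newcommand{\WC}{W_{\mathbb{C}}}
\newcommand{\Wp}{W_{\mathbb{C}}^{+}}
\newcommand{\Wo}{W_{\mathbb{C}}^{\circ}}
\newcommand{\re}{\mathcal{R}}

\title{A short proof of the contraction theorem for a complex Hilbert metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}\maketitle\thispagestyle{empty}

\begin{abstract}
Han, Marcus and Peres proved that a complex matrix sufficiently close
to a strictly positive one shrinks their complex Hilbert metric by a
fixed factor, on a sufficiently thin complex neighbourhood of the open
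real simplex. In this note we derive their theorem from a single
identity and the fact that the determinant of a positive $2\times 2$
matrix is smaller in modulus than its permanent. The same identity
gives explicit constants.
\end{abstract}

This note has two aims. The first, carried out in
Section~\ref{contraction}, is to give a short and self-contained proof
of the main theorem of Han, Marcus and Peres
\cite[Theorem~1.3]{HMP}, which they used to estimate the domain of
analyticity of the entropy rate of a hidden Markov process. As
in~\cite{HMP}, we differentiate along a path joining two given points.
We then write the derivative as a quotient of two double sums and
compare the sums term by term. No auxiliary lemma is needed, and
neither is Birkhoff's contraction theorem for the real metric.

The only other treatment of the proof that we know of is the outline
by W.~Han and G.~Han \cite[Lemma~2.1]{HH}, for an unperturbed matrix,
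which follows the steps of~\cite{HMP}. Rugh~\cite{Rugh} and
Dubois~\cite{Dubois} proved contraction theorems for different complex
extensions of the Hilbert metric. We compare our argument with these
works in Remark~\ref{earlier}.

The second aim is to say where, and how strongly, the mapping
contracts. In Section~\ref{explicit} we give an explicit coefficient,
which tends to Birkhoff's as the perturbation and the neighbourhood
shrink. As in the proof in~\cite{HMP}, a \emph{contraction} is a
mapping with Lipschitz constant less than $1$. In
Section~\ref{invariance} we give a neighbourhood that is also mapped
into itself, and we show by example that the one in the theorem need
not be. Nothing in Section~\ref{domain} is used in the proof of the
main theorem.

\section{Contraction under the Complex Hilbert Metric}
\label{contraction}

We first recall the setting of~\cite{HMP}. Fix $B\ge 2$, write $\re$
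for the real part, and consider the sets of row vectors
$$
\WC=\Big\{w\in\mathbb{C}^B:\sum_i w_i=1\Big\},\qquad
\Wp=\{w\in\WC:\re(w_i)>0\mbox{ for all }i\}.
$$
The real points of $\Wp$ form the open simplex $W^\circ$. The
\emph{complex Hilbert metric} on $\Wp$ is
$$
d_H(v,w)=\max_{i,j}\left|\log\frac{v_i/v_j}{w_i/w_j}\right| .
$$
Throughout, $\log$ and $\arg$ denote principal values. For
$0<\delta<1$, put
$$
\Wo(\delta)=\{v\in\WC:\mbox{ for some }u\in W^\circ,\
|v_i-u_i|\le\delta u_i\mbox{ for all }i\}\subset\Wp .
$$
Given a strictly positive $B\times B$ matrix $T=(t_{ij})$, let
$B_T(r)$ consist of the complex matrices $\hat T=(\hat t_{ij})$ with
$|\hat t_{ij}-t_{ij}|\le r$ for all $i,j$. Such a matrix acts by
$f_{\hat T}(w)=w\hat T/\sum_i(w\hat T)_i$.

We shall work with the sectors
$$
S_\alpha=\{\zeta\in\mathbb{C}\setminus\{0\}:|\arg\zeta|\le\alpha\},
\qquad 0<\alpha<\pi/2 .
$$
Each is closed under addition. The disc $|\zeta-1|\le\sin\alpha$ lies
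in $S_\alpha$, and so every vector in $\Wo(\sin\alpha)$ has all its
coordinates in $S_\alpha$.

\begin{thm}[Han, Marcus and Peres]\label{main}
For every strictly positive matrix $T$ there are $r>0$ and
$\delta,\rho\in(0,1)$ such that, for all $\hat T\in B_T(r)$, the
mapping $f_{\hat T}:\Wo(\delta)\to\Wp$ is well defined and
$$
d_H(f_{\hat T}(x),f_{\hat T}(y))\le\rho\,d_H(x,y)
\qquad\mbox{for all }x,y\in\Wo(\delta).
$$
\end{thm}

\begin{proof}
For rows $m,n$ and columns $i,j$, not necessarily distinct, consider
the determinant and the permanent
$$
D_{mn}=t_{mi}t_{nj}-t_{ni}t_{mj},\qquad
P_{mn}=t_{mi}t_{nj}+t_{ni}t_{mj}
$$
(we suppress $i,j$), and define $\hat D_{mn},\hat P_{mn}$ likewise
from $\hat T$. As $T$ is strictly positive, there is $\rho\in(0,1)$
with $|D_{mn}|<\rho P_{mn}$ for all $m,n,i,j$. Choose
$\alpha\in(0,\pi/8)$ and then $r>0$ so small that every
$\hat T\in B_T(r)$ has its entries in $S_\alpha$ and satisfies
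\begin{equation}\label{termwise}
|\zeta\hat D_{mn}|<\rho\,\re(\zeta\hat P_{mn})
\qquad\mbox{for all }\zeta\in S_{2\alpha}\mbox{ and all }m,n,i,j.
\end{equation}
This is possible by continuity: we may assume $|\zeta|=1$, and these
finitely many strict inequalities hold at $(\zeta,\hat T)=(1,T)$. Put
$\delta=\sin\alpha$.

Let $x,y\in\Wo(\delta)$ and $c_m=\log x_m-\log y_m$. The imaginary
part of $c_m-c_n$ is at most $4\alpha<\pi$ in modulus, so
$d_H(x,y)=\max_{m,n}|c_m-c_n|$. Join $y$ to $x$ by the path
$$
z_m=z_m(s)=y_me^{sc_m},\qquad 0\le s\le 1 .
$$
Since $\arg z_m$ moves linearly from $\arg y_m$ to $\arg x_m$, we have
$z_m\in S_\alpha$. Hence the coordinates of $z\hat T$ and their sum
lie in $S_{2\alpha}$. In particular $f_{\hat T}(x)$ and
$f_{\hat T}(y)$ are defined, and they lie in $\Wp$ because
$4\alpha<\pi/2$.

Fix $i,j$ and let $F(s)=\log(z\hat T)_i-\log(z\hat T)_j$. Bringing the
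two terms of $F'$ to a common denominator, and then adding to each
double sum its copy with $m$ and $n$ interchanged, we get
\begin{equation}\label{identity}
F'(s)=\frac{\sum_{m,n}(c_m-c_n)\,z_mz_n\,\hat t_{mi}\hat t_{nj}}
           {\sum_{m,n}z_mz_n\,\hat t_{mi}\hat t_{nj}}
     =\frac{\sum_{m,n}(c_m-c_n)\,z_mz_n\hat D_{mn}}
           {\sum_{m,n}z_mz_n\hat P_{mn}} .
\end{equation}
By (\ref{termwise}) with $\zeta=z_mz_n$,
$$
|F'(s)|\le d_H(x,y)\,
\frac{\sum_{m,n}|z_mz_n\hat D_{mn}|}{\sum_{m,n}\re(z_mz_n\hat P_{mn})}
\le\rho\,d_H(x,y),
$$
and so $|F(1)-F(0)|\le\rho\,d_H(x,y)$. The imaginary part of
$F(1)-F(0)$ is at most $8\alpha<\pi$ in modulus, so this number is the
principal logarithm indexed by $i,j$ in the definition of
$d_H(f_{\hat T}(x),f_{\hat T}(y))$. Taking the maximum over $i,j$
finishes the proof.
\end{proof}

\begin{rem}
The proof does not use that $T$ is square. It therefore applies
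directly to the rectangular blocks of a strictly positive transition
matrix, which are the matrices that arise for hidden Markov processes
in \cite[Section~2]{HMP}.
\end{rem}

\begin{rem}\label{earlier}
The path $z(s)$ and the function $F$ are taken from~\cite{HMP}. There,
and in~\cite{HH}, $F'$ is written as a single sum, which is estimated
in three steps:
\begin{itemize}
\item its complex weights are replaced by the weights along a nearby
real path, with an error that must be bounded uniformly up to the
boundary of the simplex;
\item the real weights are split by sign, and the mass of each part is
bounded by an optimization lemma going back to
Cavazos-Cadena~\cite{CC};
\item a convexity lemma, applied twice, produces a difference
$c_m-c_n$.
\end{itemize}
The identity (\ref{identity}) removes all three steps. The differences
$c_m-c_n$ are present from the start, so no real path or splitting is
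needed. Uniformity up to the boundary is automatic, because
(\ref{termwise}) does not depend on $|\zeta|$.

Symmetrizing a double sum is a classical device, familiar from
Chebyshev's sum inequality and the Binet--Cauchy identity. Condition
(\ref{termwise}) is a close relative of the condition
$|ad-bc|<\re(a\bar d+b\bar c)$ on $2\times2$ submatrices, under which
Dubois~\cite{Dubois} obtains contraction of a complex cone introduced
by Rugh~\cite{Rugh}. Their theorems concern distances other than
$d_H$, and we do not use them.
\end{rem}

\section{Domain of Contraction}\label{domain}

\subsection{Explicit Estimates}\label{explicit}

The Birkhoff coefficient~\cite{Birkhoff} of a strictly positive matrix
$T$ is
$$
\tau(T)=\frac{1-\sqrt{\phi(T)}}{1+\sqrt{\phi(T)}},\qquad\mbox{where }
\phi(T)=\min_{m,n,i,j}\frac{t_{mi}t_{nj}}{t_{ni}t_{mj}} .
$$
The theorem in~\cite{HMP} names no coefficient, but its proof gives
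$\tau(T)+O(\delta+r)$. We can recover this from (\ref{identity}) as
well, by comparing determinants with permanents on average. The
following lemma does so using a reduction to two extreme rays, which
is standard in proofs of Birkhoff's theorem;
see~\cite{EN,Kritchevski}.

\begin{lem}\label{average}
Let $T$ be strictly positive. For all columns $i,j$ and all
$u_1,\ldots,u_B>0$,
$$
\sum_{m,n}u_mu_n|D_{mn}|\le\tau(T)\sum_{m,n}u_mu_nP_{mn}.
$$
\end{lem}

\begin{proof}
Let $k=\sqrt{\phi(T)}$. If $k=1$ then every $D_{mn}$ vanishes, so
assume $k<1$. The least of the ratios $t_{mi}/t_{mj}$ is at least
$k^2$ times the greatest. Multiplying column $i$ by a positive
constant scales both sides equally, so we may assume that all these
ratios lie in $[k,1/k]$. Then
$$
u_m(t_{mi},t_{mj})=a_m(1,k)+b_m(k,1)\qquad\mbox{with }a_m,b_m\ge0 .
$$
With $a=\sum_ma_m$ and $b=\sum_mb_m$, we have
\begin{align*}
\sum_{m,n}u_mu_n|D_{mn}|&=(1-k^2)\sum_{m,n}|a_mb_n-a_nb_m|
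\le2(1-k^2)ab,\\
\sum_{m,n}u_mu_nP_{mn}&=2(a+kb)(ka+b)=2(1+k)^2ab+2k(a-b)^2 .
\end{align*}
It remains to note that $(1-k^2)/(1+k)^2=\tau(T)$.
\end{proof}

\begin{thm}\label{quantitative}
Let $T$ be strictly positive, let $0<\delta,\eps<1/3$, and suppose
that $|\hat t_{ij}-t_{ij}|\le\eps t_{ij}$ for all $i,j$. Put
$$
\alpha=\arcsin\delta,\qquad\kappa=2\eps+\eps^2,\qquad
\rho=\frac{\tau(T)+\kappa}{1-2\delta^2-\kappa}.
$$
If $x,y\in\WC$ have all their coordinates in $S_\alpha$, in particular
if $x,y\in\Wo(\delta)$, then $f_{\hat T}(x),f_{\hat T}(y)\in\Wp$ and
$$
d_H(f_{\hat T}(x),f_{\hat T}(y))\le\rho\,d_H(x,y).
$$
\end{thm}

\begin{proof}
Since $\arcsin(1/3)<\pi/8$, the proof of Theorem~\ref{main} applies
except for the estimate of (\ref{identity}), which we redo. Both
$|\hat D_{mn}-D_{mn}|$ and $|\hat P_{mn}-P_{mn}|$ are at most
$\kappa P_{mn}$. With $u_m=|z_m|$, Lemma~\ref{average} gives
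$$
\sum_{m,n}|z_mz_n\hat D_{mn}|\le(\tau(T)+\kappa)\sum_{m,n}u_mu_nP_{mn},
$$
while $z_mz_n\in S_{2\alpha}$ gives
$$
\sum_{m,n}\re(z_mz_n\hat P_{mn})\ge
(\cos2\alpha-\kappa)\sum_{m,n}u_mu_nP_{mn}.
$$
As $\cos2\alpha-\kappa=1-2\delta^2-\kappa>0$, we obtain
$|F'(s)|\le\rho\,d_H(x,y)$.
\end{proof}

Thus Theorem~\ref{main} holds with $\delta$ and
$r=\eps\min_{i,j}t_{ij}$ whenever $0<\delta,\eps<1/3$ and
$2\delta^2+4\eps+2\eps^2<1-\tau(T)$.

\subsection{Invariant Neighbourhoods}\label{invariance}

To iterate $f_{\hat T}$, one needs a domain that is mapped into
itself. For this we measure the neighbourhood in the metric $d_H$, as
is done in~\cite{HM}:
$$
U(\alpha)=\{x\in\Wp:d_H(x,u)\le\alpha\mbox{ for some }u\in W^\circ\}.
$$
Taking $u$ proportional to $(|x_1|,\ldots,|x_B|)$ shows that
$U(\alpha)$ contains $\Wo(\sin(\alpha/2))$.

\begin{cor}\label{selfmap}
In the setting of Theorem~\ref{quantitative}, suppose that $\rho<1$
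and $-2\log(1-\eps)\le(1-\rho)\alpha$; both conditions hold if
$2\delta^2<1-\tau(T)$ and $\eps$ is sufficiently small. Then
$f_{\hat T}$ maps $U(\alpha)$ into itself, with Lipschitz constant at
most $\rho$.
\end{cor}

\begin{proof}
Let $x\in U(\alpha)$, with $d_H(x,u)\le\alpha$ and $u\in W^\circ$.
Every ratio $x_m/x_n$ lies in $S_\alpha$, hence so do
$1/x_n=\sum_mx_m/x_n$ and $x_n$. Thus Theorem~\ref{quantitative}
applies on $U(\alpha)$. Each $(u\hat T)_i/(uT)_i$ is within $\eps$ of
$1$, so its logarithm has modulus at most $-\log(1-\eps)$. Therefore
\begin{align*}
d_H(f_{\hat T}(x),f_T(u))
&\le d_H(f_{\hat T}(x),f_{\hat T}(u))+d_H(f_{\hat T}(u),f_T(u))\\
&\le\rho\alpha-2\log(1-\eps)\le\alpha .
\end{align*}
Since $f_T(u)\in W^\circ$, this shows that
$f_{\hat T}(x)\in U(\alpha)$.
\end{proof}

Remark~1.4 of the arXiv version of~\cite{HMP} asserts that
$\Wo(\delta)$ itself can be made invariant. The following example
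shows that this can fail for every $\delta\in(0,1)$, even when
$\hat T=T$. So invariance cannot be added to Theorem~\ref{main}
without a change of domain.

\begin{exmp}
Let $0<\delta<1$, let $\omega$ be the cube root of unity with argument
$2\pi/3$, and take
$$
T=\left[\begin{array}{ccc}98&98&1\\1&98^2&1\\1&98&98\end{array}\right],
\qquad
x=\tfrac13\,(1+\delta\omega,\ 1+\delta\bar\omega,\ 1+\delta)
\in\Wo(\delta).
$$
With $\lambda=0.97$, the first coordinate of $f_T(x)$ is
$$
v_1=\frac{1+\lambda\delta\omega}{100\,(1+\lambda^2\delta\bar\omega)} .
$$
On $[0,1]$ the function $g(s)=\arg(1+s\omega)$ increases from $0$ to
$\pi/3$, with $g'(s)=(\sqrt3/2)/(1-s+s^2)\ge\sqrt3/2$. Hence
$$
\arg v_1=g(\lambda\delta)+g(\lambda^2\delta)
\ge\frac{\sqrt3}{2}(\lambda+\lambda^2)\,\delta
>1.6\,\delta>\frac{\pi}{2}\,\delta\ge\arcsin\delta ,
$$
and so $f_T(x)\notin\Wo(\delta)$.
\end{exmp}

\end{document}
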